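\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\uu}{\bm{u}}
\newcommand{\al}{\bm{\alpha}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Approximability of Fair Regression:\\ Sharp Thresholds and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the trade-off between accuracy and demographic parity that can be guaranteed in polynomial time for least squares linear regression. Suppose some linear model has Kolmogorov--Smirnov disparity at most $\epsilon$ between two groups. For fixed $\rho\ge1$ and $\delta>0$, we find a linear model with at most $\rho+\delta$ times its loss and disparity at most $\kappa(\epsilon,\rho)+\delta$, where $\kappa$ is explicit. Under the randomized Exponential Time Hypothesis, $\kappa$ is optimal for every $\epsilon>0$ and every $\rho$. Two sharp thresholds hold assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Against a perfectly fair benchmark, a constant-factor approximation exists exactly when the permitted disparity exceeds $1/2$, and an approximation scheme exists exactly when it is at least $2\Phi(1)-1\approx0.6827$. The algorithm rounds a semidefinite form of the single-observation convex hull relaxation and makes no assumption on the data.
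\end{abstract}

\section{Introduction}

Regression models used in sensitive decisions are often required to produce nearly the same distribution of predictions on two groups. Imposing this requirement while training a linear model yields one interpretable predictor that does not need group membership at deployment. It also makes the training problem non-convex and discontinuous.

\citet{deza} attack this problem by convexifying the loss jointly with the fairness indicators of one observation. Their relaxation is fast and produces good models. However, their experiments, like those of \citet{lohaus} with other convex surrogates, show a floor: past some point, tightening the constraint no longer makes the model fairer. This raises two questions. Can such a relaxation be turned into an algorithm with a guarantee on every dataset? Could a stronger relaxation, or any other efficient method, guarantee more? We answer both for least squares.

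\subsection{Problem Statement}

The input consists of $m$ rational observations $(\x_i,y_i,a_i)\in\R^n\times\R\times\{0,1\}$. Let $m_a\ge1$ be the size of group $a$ and $\PP_a$ its empirical distribution. The loss and disparity of a model $\w\in\R^n$ are
\[
\LL(\w)=\sum_{i=1}^m(\w^\top\x_i-y_i)^2,\qquad
\KS(\w)=\max_{b\in\R}\left|\PP_1(\w^\top\x>b)-\PP_0(\w^\top\x>b)\right|.
\]
The metric $\widehat{\mathrm{DP}}$ of \citet{deza} equals $(m_0/m)\KS$. Their exact training problem, before any discretization of the thresholds, is therefore
\begin{equation}\label{eq:fr}
\OPT(\epsilon)=\min\{\LL(\w):\KS(\w)\le\epsilon\},\qquad \epsilon\in[0,1).
\end{equation}
The minimum is attained, since $\w=\bm0$ is feasible and $\KS$ is lower semicontinuous.

A \emph{$(\rho,\tau)$-approximation} for \eqref{eq:fr} is a randomized polynomial-time algorithm that, with probability at least $2/3$, returns $\w$ with $\LL(\w)\le\rho\,\OPT(\epsilon)$ and $\KS(\w)\le\tau$. Training may use randomness, but the output is a single deterministic model. We write $\Phi$ for the standard normal distribution function. The randomized Exponential Time Hypothesis (rETH) states that 3SAT with $s$ clauses has no randomized $2^{o(s)}$-time algorithm.

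\subsection{Related work}

Existing guarantees for fair regression concern modified problems. \citet{agarwal} assume a risk minimization oracle and return a randomized predictor. \citet{chzhen} post-process predictions using the group label. \citet{komiyama} solve a problem with a moment constraint in place of parity. On the negative side, \citet{deza} note that exact fair regression is NP-hard, and \citet{woodworth} prove hardness of learning classifiers under equalized odds from an average-case assumption. We know of no earlier polynomial-time approximation guarantee or inapproximability threshold for \eqref{eq:fr}.

Our algorithm builds on several known ideas. Its relaxation uses the single-observation perspective inequality in the semidefinite form that \citet{cepeda} derived for support vector machines. Its branching step is a variant of global correlation rounding \citep{brs11,rt}, and its scaling step adapts radial isotropic position \citep{barthe,forster}. Simultaneous approximation of several objectives was studied for Boolean constraints by \citet{bks}.

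Our NP-hardness proofs use the label cover subspace and central limit test of \citet{grsw} and \citet{briet}, and a decoding argument in the style of \citet{abss}. The threshold $1/2$ is related to the hardness of learning noisy halfspaces \citep{gr}. The rETH bound starts from the theorem of \citet{hm}, which \citet{barak12} applied to the related $2\to4$ norm.

\subsection{Contributions and Outline}

\paragraph{Contributions}
For $\rho\ge1$, let
\[
g_\rho(p)=\Phi\left(\sqrt{\frac{p}{\rho(1-p)}}\right)\quad(0\le p<1),\qquad g_\rho(1)=1.
\]
Let $G_\rho$ be the least concave majorant of $g_\rho$ on $[0,1]$, and define
\[
\kappa(\epsilon,\rho)=2\,G_\rho\left(\frac{1+\epsilon}{2}\right)-1.
\]

\begin{theorem}[Algorithm]\label{thm:alg}
Fix $\rho\ge1$ and $\delta>0$, and let $\LL_0=\min_{\w}\LL(\w)$. A randomized polynomial-time algorithm returns, with probability at least $2/3$, a model with
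\[
\LL(\w)-\LL_0\le(\rho+\delta)(\OPT(\epsilon)-\LL_0),\qquad \KS(\w)\le\kappa(\epsilon,\rho)+\delta.
\]
\end{theorem}

The factor thus applies to the price of fairness, which is stronger than applying it to the total loss. For the lower bounds, define also
\[
\kappa_0(\epsilon,\rho)=1-(1-\epsilon)\min\left\{(1+x^2)\Phi(-x/\sqrt\rho):\ x\ge0,\ x^2\le\tfrac{1+\epsilon}{1-\epsilon},\ x^2\le\tfrac75\rho\right\}.
\]

\begin{theorem}[Lower bounds]\label{thm:hard}
Fix $\epsilon\in[0,1)$, $\rho\ge1$ and $\tau\geq\epsilon$. The following hold even for datasets with an intercept and groups of equal size.
\begin{enumerate}
\item[(i)] If $\epsilon>0$ and $\tau<\kappa(\epsilon,\rho)$, there is no $(\rho,\tau)$-approximation under rETH.
\item[(ii)] If $\tau<\kappa_0(\epsilon,\rho)$, then $(\rho,\tau)$-approximation is NP-hard.
\item[(iii)] If $\tau<(1+\epsilon)/2$, it is NP-hard to find a model with $\KS\le\tau$ and smaller loss than the best constant prediction. This holds even when $\OPT(\epsilon)$ is at most $2^{-m}$ times the loss of that constant.
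\end{enumerate}
\end{theorem}

The functions $\kappa_0$ and $\kappa$ meet at both ends of the range of $\rho$, which gives two sharp thresholds without rETH.

\begin{corollary}[Thresholds]\label{cor}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\tau\ge\epsilon$.
\begin{enumerate}
\item[(a)] A $(\rho,\tau)$-approximation exists for some constant $\rho$ if and only if $\tau>(1+\epsilon)/2$. For $\tau=(1+\epsilon)/2+\gamma$ and $\gamma\downarrow0$, the infimum of such $\rho$ is $(1+o(1))\frac{1-\epsilon}{4\pi\gamma}$.
\item[(b)] For $\epsilon\le1/6$, a $(\rho,\tau)$-approximation exists for every $\rho>1$ if and only if $\tau\ge2\Phi\big(\sqrt{(1+\epsilon)/(1-\epsilon)}\big)-1$.
\end{enumerate}
\end{corollary}

\paragraph{Outline}
We develop the relaxation in \S\ref{sec:form} and round it in \S\ref{sec:alg}, proving Theorem~\ref{thm:alg}. We prove Theorem~\ref{thm:hard} in \S\ref{sec:hard}. In \S\ref{sec:disc} we derive Corollary~\ref{cor} and discuss extensions. Numerical precision is treated in Appendix~\ref{app:prec}.

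\section{Formulations for families of inequalities}\label{sec:form}

We will reduce fair regression to the following problem. We are given rational affine functions $f_i(\uu)=f_i(\bm0)+\bm d_i^\top\uu$, $i\in[N]$, partitioned into a fixed number of families $F_1,\dots,F_J$. After replicating functions, we may assume $|F_j|=N/J$. Let $V_j(\uu)$ be the fraction of $i\in F_j$ with $f_i(\uu)>0$. Given targets $p_j\in[0,1]$, we are promised a point $\uu^*$ with
\begin{equation}\label{eq:promise}
\|\uu^*\|\le1,\qquad V_j(\uu^*)\le p_j,\quad j\in[J],
\end{equation}
and we seek one point of small norm that does well on all families.

Gaussian rounding controls each $V_j$ in expectation. To control them all in one sample, we need the signs of the $f_i$ to be nearly uncorrelated. This is delicate because a sign reacts to arbitrarily small perturbations. First, in \S\ref{sec:scale}, we give each inequality its own scale. Then, in \S\ref{sec:relax}, we state the relaxation.

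\subsection{Scaling the inequalities}\label{sec:scale}

The next proposition finds scales with two properties. Outside a subspace of constant dimension, unit vectors move the scaled functions by a bounded amount on average. At the same time, a Gaussian vector of bounded expected norm moves them by at least a constant amount, in a nearly uncorrelated way.

\begin{proposition}[Scaling]\label{prop:scale}
Fix an integer $k\ge1$. In polynomial time one can compute subspaces $S_0\subseteq S$ with $\dim S\le4k$, a matrix $\Gamma\succeq0$ with range in $S_0^\perp$, and scalars $s_i>0$ for $i\in I=\{i:\bm d_i\notin S_0\}$, with the following properties. Let $\al_i$ be the projection of $s_i\bm d_i$ onto $S_0^\perp$, and let $M=\frac1N\sum_{i\in I}\al_i\al_i^\top$. Then
\begin{enumerate}
\item[(a)] $\uu^\top M\uu\le3\|\uu\|^2$ for all $\uu\perp S$;
\item[(b)] $\al_i^\top\Gamma\al_i\ge1/4$ for all $i\in I$;
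\item[(c)] $\tr\Gamma\le2$ and $\|M^{1/2}\Gamma M^{1/2}\|_F^2\le2/k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $S_0$ to maximize $|\{i:\bm d_i\in S_0\}|/N-\dim(S_0)/k$. The maximum is nonnegative, so it is attained by the span of at most $k$ of the $\bm d_i$ and can be found by enumeration. Let $\bar{\bm d}_i$ be the projection of $\bm d_i$ onto $S_0^\perp$. Maximality gives
\begin{equation}\label{eq:rank}
\operatorname{rank}\{\bar{\bm d}_i:i\in I'\}\ge k|I'|/N\qquad\text{for all }I'\subseteq I.
\end{equation}

Let $\varphi(\lambda)=\log\lambda+1/\lambda-1$ for $\lambda\ge1$, and $\varphi(\lambda)=0$ for $\lambda<1$. This function is continuously differentiable and nondecreasing. Put $\chi(\lambda)=\lambda\varphi'(\lambda)=(1-1/\lambda)_+$. For $\bm\theta\in\R^I$, take $s_i=e^{\theta_i/2}$. The matrix $B=(\al_i^\top\al_{i'}/N)_{i,i'\in I}$ has the same nonzero eigenvalues as $M$. Define
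\[
\Psi(\bm\theta)=\tr\varphi(B)-\frac kN\sum_{i\in I}\theta_i,
\quad\text{so that}\quad
\frac{\partial\Psi}{\partial\theta_i}=\chi(B)_{ii}-\frac kN=\frac{\al_i^\top\varphi'(M)\al_i-k}{N}.
\]

\noindent$\bullet$ \textbf{$\Psi$ is bounded below.} Scan the indices with $\theta_i>0$ in decreasing order of $\theta_i$, and greedily select a set $T$ of linearly independent $\bar{\bm d}_i$. By \eqref{eq:rank},
\[
\sum_{i\in T}\theta_i=\int_0^\infty\operatorname{rank}\{\bar{\bm d}_i:\theta_i>t\}\,dt\ge\frac kN\sum_{i\in I}(\theta_i)_+.
\]
Eigenvalue interlacing and $\varphi(\lambda)\ge\log\lambda-1$ give $\tr\varphi(B)\ge\log\det B_{TT}-N$. Hence $\Psi\ge\log\det(\bar{\bm d}_i^\top\bar{\bm d}_{i'}/N)_{i,i'\in T}-N$. This determinant is a positive rational of polynomial bit length, so $\Psi(\bm0)-\inf\Psi$ is polynomially bounded.

\noindent$\bullet$ \textbf{$\nabla\Psi$ is $4$-Lipschitz.} Let $R=(\mathrm{Id}+B)^{-1}$. Along a direction with diagonal matrix $E$, the derivative of $R$ is $-\frac12(REBR+RBER)$. Its Frobenius norm is at most $\|E\|_F$, because $\|R\|,\|BR\|\le1$. Moreover, $\chi(B)$ is obtained by applying the $4$-Lipschitz function $r\mapsto((1-2r)/(1-r))_+$ to $R$. A scalar Lipschitz function keeps its constant on symmetric matrices in the Frobenius norm.

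Gradient descent with step $1/4$ therefore reaches $\|\nabla\Psi\|\le k/(2N)$ in polynomially many steps. At that point set $\Gamma=\varphi'(M)/k$. Then $1/2\le\al_i^\top\Gamma\al_i\le3/2$, which gives (b) and $\tr(M\Gamma)\le3/2$. Since $\Gamma\preceq M\Gamma=\chi(M)/k\preceq\mathrm{Id}/k$, part (c) follows. Finally, each eigenvalue of $M$ above $2$ contributes at least $1/(2k)$ to $\tr(M\Gamma)$, so there are at most $3k$ of them. Adding their eigenvectors to $S_0$ gives $S$ and (a).
\end{proof}

From now on we replace $f_i$ by $s_if_i$ for $i\in I$, and set $\al_i=\bm0$ for $i\notin I$. Thus $f_i(\uu+\uu')=f_i(\uu)+\al_i^\top\uu'$ for every $i$ and every $\uu'\perp S_0$.

\subsection{A strong convex relaxation}\label{sec:relax}

The component of the solution in $S$ is found by enumeration. Fix $\omega>0$. An \emph{anchor} is the minimum-norm solution in $S$ of a consistent system of at most $4k$ equations $f_i(\uu)=r_i$, where $r_i\in\omega\mathbb Z$ and $|r_i|\le\sqrt{3N}+\omega$. There are polynomially many anchors.

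For an anchor $\tilde\uu$, let $c_i=f_i(\tilde\uu)-\omega$. The relaxation has as variables a vector $\bar\uu\in S^\perp$, a symmetric matrix $U$ on $S^\perp$, and $\bm z\in[0,1]^N$:
\begin{subequations}\label{eq:sdp}
\begin{align}
&(c_i+\al_i^\top\bar\uu)_+^2\le z_i\left(c_i^2+2c_i\al_i^\top\bar\uu+\al_i^\top U\al_i\right),&&i\in I,\label{eq:persp}\\
&z_i=\mathbf 1(f_i(\tilde\uu)>0),&&i\notin I,\\
&\textstyle\sum_{i\in F_j}z_i\le p_j|F_j|,&&j\in[J],\\
&U\succeq\bar\uu\bar\uu^\top,\qquad\tr U\le1-\|\tilde\uu\|^2.
\end{align}
\end{subequations}
Constraint \eqref{eq:persp} is the perspective inequality for one observation and one threshold, and it is conic representable.

\begin{proposition}[Validity]\label{prop:valid}
If \eqref{eq:promise} holds, then for some anchor the system \eqref{eq:sdp} has a solution with $(\bar\uu,U)=(\uu^\circ,\uu^\circ\uu^{\circ\top})$, where $\uu^\circ$ is the projection of $\uu^*$ onto $S^\perp$.
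\end{proposition}

\begin{proof}
By Proposition~\ref{prop:scale}(a), $|\al_i^\top\uu^\circ|\le\sqrt{3N}$. Let $r_i=\omega\lceil-\al_i^\top\uu^\circ/\omega\rceil$. The polyhedron
\[
\{\uu\in S:\ f_i(\uu)\le r_i\text{ for all $i$ with }f_i(\uu^*)\le0\}
\]
contains $\uu^*-\uu^\circ$. Its minimum-norm point $\tilde\uu$ is determined by at most $\dim S$ active constraints, so it is an anchor. It also satisfies $\|\tilde\uu\|^2+\|\uu^\circ\|^2\le1$.

Suppose $f_i(\uu^*)\le0$. If $i\notin I$, then $f_i(\tilde\uu)\le r_i=0$. If $i\in I$, then $c_i+\al_i^\top\uu^\circ<0$. In both cases $z_i=0$ is feasible. For the remaining $i\in I$, take $z_i=1$.
\end{proof}

\section{Branch-and-round algorithm}\label{sec:alg}

Write $\Sigma=U-\bar\uu\bar\uu^\top$. We first remove the large eigenvalues of $\Sigma$ by branching, using a tree whose size does not depend on the data.

\begin{proposition}[Branching]\label{prop:branch}
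Fix $\eta\in(0,1)$. For the anchor of Proposition~\ref{prop:valid}, a solution of \eqref{eq:sdp} with $\|\Sigma\|\le\eta$ can be found by solving a number of convex programs that depends only on $\eta$.
\end{proposition}

\begin{proof}
At each node, minimize $\|\bar\uu\|^2+\|U\|_F^2$, which lies in $[0,2]$. Stop if $\|\Sigma\|\le\eta$. Otherwise let $\bm e$ be a top unit eigenvector of $\Sigma$. For each $r\in\sqrt\eta\,\mathbb Z\cap[-2,2]$, create a child with the additional linear constraint
\begin{equation}\label{eq:branch}
\bm e^\top U\bm e-2r\,\bm e^\top\bar\uu+r^2\le\eta/2.
\end{equation}
At the point $(\uu^\circ,\uu^\circ\uu^{\circ\top})$ the left side is $(\bm e^\top\uu^\circ-r)^2$, which is at most $\eta/4$ for some $r$. So whenever this point is feasible at a node, it is feasible at one of the children.

At the parent's minimizer, the left side of \eqref{eq:branch} is $\bm e^\top\Sigma\bm e+(\bm e^\top\bar\uu-r)^2>\eta$. Its gradient in $(\bar\uu,U)$ has norm at most $\sqrt{17}$. Every feasible point of a child is therefore at distance more than $\eta/10$ from that minimizer. By the Pythagorean inequality for projections onto convex sets, the optimal value increases by at least $\eta^2/100$. The depth is thus at most $200/\eta^2$, and the path that follows $\uu^\circ$ ends at a node with $\|\Sigma\|\le\eta$.
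\end{proof}

\begin{algorithm}[h]
\caption{Branch and round.}\label{alg}
\begin{algorithmic}
\Require families $F_j$; targets $p_j$; constants $\rho,\delta,\beta,\omega,k,\eta$
\State Compute $S_0,S,\Gamma$ and rescale the functions as in Proposition~\ref{prop:scale}
\For{each anchor $\tilde\uu$}
\State Search the tree of Proposition~\ref{prop:branch} for $(\bar\uu,\Sigma)$; skip $\tilde\uu$ if none is found
\State Draw $\lceil8(\rho+\delta)/\delta\rceil$ samples $\uu\sim\mathcal N(\tilde\uu+\bar\uu,\ \rho\Sigma+\beta\Gamma)$
\EndFor
\State \Return a sample with $\|\uu\|^2\le\rho+\delta$ and $V_j(\uu)\le G_\rho(p_j)+\delta$ for all $j$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Rounding]\label{prop:round}
For fixed $J,\rho,\delta$ there are constants $\beta,\omega,k,\eta$ such that Algorithm~\ref{alg} runs in polynomial time and, under \eqref{eq:promise}, succeeds with probability at least $2/3$.
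\end{proposition}

\begin{proof}
Set $\beta=\delta/4$ and $\omega\le\delta\sqrt\beta/2$. Consider one sample for the anchor of Proposition~\ref{prop:valid}, and let $\Xi=\rho\Sigma+\beta\Gamma$.

\noindent$\bullet$ \textbf{Expectation.} For $i\notin I$ we have $f_i(\uu)=f_i(\tilde\uu)$, so the violation probability is $z_i\le g_\rho(z_i)$. For $i\in I$, put $\mu_i=c_i+\al_i^\top\bar\uu$ and $\sigma_i^2=\al_i^\top\Sigma\al_i$. Constraint \eqref{eq:persp} reads $(\mu_i)_+^2\le z_i(\mu_i^2+\sigma_i^2)$. Hence $(\mu_i)_+\le\sigma_i\sqrt{z_i/(1-z_i)}$ when $z_i<1$. The variable $f_i(\uu)$ is normal with mean $\mu_i+\omega$ and variance at least $\max\{\rho\sigma_i^2,\beta/4\}$. Since $\Phi'\le1/2$,
\[
\PP(f_i(\uu)>0)\le g_\rho(z_i)+\omega/\sqrt\beta.
\]
As $G_\rho$ is concave and nondecreasing, $\E V_j(\uu)\le G_\rho(p_j)+\delta/2$.

\noindent$\bullet$ \textbf{Variance.} By Gebelein's inequality, functions of two jointly normal variables with correlation $r$ have correlation at most $|r|$ in absolute value. So the violation indicators of $i$ and $i'$ have covariance at most $|\al_i^\top\Xi\al_{i'}|/\beta$. By Cauchy--Schwarz,
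\[
\operatorname{Var}V_j(\uu)\le\frac{J^2}{\beta N^2}\sum_{i,i'}|\al_i^\top\Xi\al_{i'}|
\le\frac{J^2}{\beta}\|M^{1/2}\Xi M^{1/2}\|_F
\le J^2\left(\frac{3\rho\sqrt\eta}{\beta}+\sqrt{\frac2k}\right).
\]
The last step uses Proposition~\ref{prop:scale}(a) and (c), together with the facts that $\Sigma$ has range in $S^\perp$ and $\|\Sigma\|_F^2\le\eta\tr\Sigma\le\eta$.

\noindent$\bullet$ \textbf{Norm.} We have $\E\|\uu\|^2=\|\tilde\uu\|^2+\|\bar\uu\|^2+\tr\Xi\le\rho+\delta/2$. By Markov's inequality, $\|\uu\|^2\le\rho+\delta$ with probability at least $\lambda=\delta/(2\rho+2\delta)$.

Choose $k$ and $1/\eta$ so large that, by Chebyshev's inequality, some $V_j$ exceeds its mean by $\delta/2$ with probability at most $\lambda/2$. Each sample then succeeds with probability at least $\lambda/2$. All samples fail with probability at most $e^{-2}$.
\end{proof}

It remains to express the continuum of thresholds in $\KS$ through a constant number of families. We use the predictions at a few observations as thresholds that move with the model.

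\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Delete linearly dependent features. Let $\hat\w$ be the least squares solution, $\w^*$ an optimal solution of \eqref{eq:fr}, and $\Delta=\OPT(\epsilon)-\LL_0$. If $\hat\w$ is feasible, return it.

Otherwise $\Delta>0$. The disparity depends only on the weak ordering of the predictions, so $\w^*$ minimizes $\LL$ over the rational subspace defined by its ties. Hence $\Delta$ has polynomial bit length. By whitening the features and trying polynomially many scalings, we obtain a rational matrix $W$ with
\[
\Delta\|\uu\|^2\le\LL(\hat\w+W\uu)-\LL_0\le(1+\delta)\Delta\|\uu\|^2.
\]
In the coordinates $\w=\hat\w+W\uu$, the point $\w^*$ has $\|\uu^*\|\le1$.

Let $K=\lceil1/\delta\rceil$. For $j\in[K]$, let $i_j$ be the observation with the $\lceil jm_0/K\rceil$-th smallest prediction in group $0$ under $\w^*$. Put $b_j(\w)=\w^\top\x_{i_j}$, $b_0=-\infty$ and $b_{K+1}=\infty$. For $j=0,\dots,K$, define
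\[
A_j(\w)=\PP_1\big(\w^\top\x>b_j(\w)\big),\qquad B_j(\w)=\PP_0\big(\w^\top\x<b_{j+1}(\w)\big).
\]
Apart from $A_0=B_K=1$, each of these is the violated fraction of a family of linear inequalities. Under $\w^*$, at most a $1/K$ fraction of group $0$ lies strictly between consecutive thresholds. Therefore $A_j(\w^*)+B_j(\w^*)\le1+\epsilon+\delta$.

Form the same families with the groups exchanged. Enumerate the indices $i_j$ and the violated fractions at $\w^*$; there are $m^{O(K)}$ choices. Run Algorithm~\ref{alg} on all $4K$ families for each choice, and let $\w$ be the output for the correct one.

Given $b\in\R$, take the largest $j$ with $b_j(\w)\le b$. Then $b<b_{j+1}(\w)$, whether or not the thresholds are still sorted. Consequently,
\begin{align*}
\PP_1(\w^\top\x>b)-\PP_0(\w^\top\x>b)&\le A_j(\w)+B_j(\w)-1\\
&\le G_\rho(A_j(\w^*))+G_\rho(B_j(\w^*))-1+2\delta\ \le\ \kappa(\epsilon,\rho)+3\delta.
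\end{align*}
The last step uses concavity and the fact that $G_\rho$, which takes values in $[1/2,1]$, has slope at most one on $[1/2,1]$. The exchanged families bound the opposite difference. The excess loss is at most $(1+\delta)(\rho+\delta)\Delta$. Return the most accurate candidate that meets the disparity bound, and rescale $\delta$.
\end{proof}

\section{Lower bounds}\label{sec:hard}

The rounding analysis loses by replacing a two-valued variable with a normal variable of the same mean and variance. We show that this loss is unavoidable. In \S\ref{sec:embed} we convert a problem with one threshold into fair regression. We apply the conversion to label cover in \S\ref{sec:np} and to a tensor problem in \S\ref{sec:eth}.

\subsection{From one threshold to demographic parity}\label{sec:embed}

Fix a rational $\omega\in(0,1/5)$. A \emph{test} consists of a positive definite quadratic form $Q$ and an affine function $h$ drawn uniformly from a finite list, all rational. A point $\uu^*$ is a \emph{$q$-witness} if $Q(\uu^*)\le1$ and each of the events $|h(\uu^*)|\le\omega/2$ and $|h(\uu^*)-1|\le\omega/2$ has probability at least $q$. Define
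\[
\nu(r)=\inf\{\PP(h(\uu)>\omega):Q(\uu)\le r\},\qquad 0<r\le\infty.
\]

\begin{proposition}[Embedding]\label{prop:embed}
Fix $\rho\ge1$ and $\delta>0$. From a test one can build, in polynomial time, a number $L^*$ and a dataset with an intercept and equal groups such that:
\begin{enumerate}
\item[(a)] If a $q$-witness exists, then $\OPT(1-2q+\delta)\le L^*$.
\item[(b)] If $\LL(\w)\le\rho L^*$, then $\KS(\w)\ge2\nu(\rho+\delta)-1-\delta$.
\item[(c)] The best constant has loss at least $2^mL^*$. Every model with smaller loss than that constant has $\KS(\w)\ge2\nu(\infty)-1-\delta$.
\end{enumerate}
If the law of $h(\uu^*)$ is fixed in advance and has atoms of mass at least $q$ at $0$ and $1$, then (a) can be strengthened to $\OPT(0)\le L^*$. This lowers the disparity bounds in (b) and (c) by at most $2(1-2q)$.
\end{proposition}

\begin{proof}
Let $B=(1-\omega)/\omega>4$ and $K=\lceil3/\delta\rceil$. The coefficients are $\w=(w_0,w_1,\uu)$, with intercept $w_0$. We describe each observation by its prediction, which is a linear form in $\w$.

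For each $h$ in the list and each $j\in[K]$, create two \emph{main} observations with response $0$ and predictions
\[
w_0\pm B^j\big(h(\uu)-h(\bm0)+w_1(h(\bm0)-\omega)\big).
\]
The plus sign goes to group $1$ and the minus sign to group $0$.

Next, write $Q$ as a sum of squares of rational linear forms $l$. This can be done by diagonalizing $Q$ and splitting each diagonal coefficient into rational squares. Add observations with predictions $w_0\pm Cl(\uu)$ and response $0$, and two with predictions $w_0\pm C'w_1$ and responses $\pm C'$. Put a copy of each added observation in both groups, so that they cancel in the disparity. Replicate the main observations until the added ones form at most a $1/K$ fraction.

Then
\begin{equation}\label{eq:loss}
\LL(\w)\ge4C^2Q(\uu)+4C'^2(w_1-1)^2.
\end{equation}
When $w_0=0$, the difference between the two sides is the loss of the main observations. Let $L^*=4C^2(1+\delta/(2\rho))$. Choose $C$ so large that $\LL(0,1,\uu)\le L^*$ whenever $Q(\uu)\le1$. Then choose $C'$ so large that $4C'^2\ge2^mL^*$ and that, by \eqref{eq:loss}, $\LL(\w)\le\rho L^*$ implies $w_1>0$ and $Q(\uu/w_1)\le\rho+\delta$. Both numbers have polynomial bit length.

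The best constant is $0$, with loss $4C'^2$. By \eqref{eq:loss}, any smaller loss also forces $w_1>0$. When $w_1>0$, the main observations have disparity at least $2\PP(h(\uu/w_1)>\omega)-1$ at the threshold $b=w_0$. This proves (b) and (c).

For (a), take $\w=(0,1,\uu^*)$. In group $1$, the value $h=0$ gives the prediction $-\omega B^j$ and $h=1$ gives $\omega B^{j+1}$. Group $0$ is the mirror image. Among the main observations, each group therefore has mass at least $q/K$ in each of the disjoint intervals $\pm\omega B^j[1/2,3/2]$, $j=2,\dots,K$. The remaining mass is at most $1-2q+1/K$, and a threshold splits at most one interval. Hence $\KS(\w)\le1-2q+2/K$.

In the last case of the statement, the law of the main predictions in group $1$ is a symmetric measure plus a known measure $\mu$ of mass at most $1-2q+1/K$. Before choosing $C$, add observations with response $0$ and predictions $w_0-rw_1$ to group $1$ and $w_0+rw_1$ to group $0$, with $r$ weighted by $\mu$. The two laws now coincide at the witness. The disparity bounds drop by at most twice the mass of $\mu$.
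\end{proof}

\subsection{NP-hardness}\label{sec:np}

A label cover instance consists of a regular graph on a vertex set $V$, and a map $\pi_{ev}$ defined on $[R]$ for each edge $e$ and endpoint $v$. A labeling $\ell:V\to[R]$ satisfies $e=vv'$ if $\pi_{ev}(\ell(v))=\pi_{ev'}(\ell(v'))$.

We use the following theorem of \citet{grsw}, as stated in \citet[Theorem~2.1]{briet}. For all $\zeta,\gamma>0$ there are $R=R(\zeta,\gamma)$ and $t=t(\zeta)$ for which it is NP-hard to distinguish satisfiable instances (YES) from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges (NO). The instances have three further properties:
\begin{itemize}
\item Every map $\pi_{ev}$ is at most $t$-to-one.
\item Two distinct labels of a vertex have the same image on at most a $\gamma$ fraction of its edges.
\item Every vertex set of density $\lambda$ induces at least a $\lambda^2/2$ fraction of the edges.
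\end{itemize}

Let $\mathcal U$ be the subspace of $\uu=(\uu_v)_{v\in V}\in(\R^R)^V$ with $\pi_{ev}\uu_v=\pi_{ev'}\uu_{v'}$ on every edge, where $\pi\uu_v$ sums the entries over each fiber of $\pi$. In a YES instance, $\mathcal U$ contains a point $\uu^*$ whose blocks are all standard basis vectors. Part (a) below is the decoding argument of \citet[\S3.3]{briet}.

\begin{proposition}\label{prop:lc}
For each $\eta\in(0,1)$ there are $\zeta,\gamma$ such that, in a NO instance, every $\uu\in\mathcal U$ satisfies the following.
\begin{enumerate}
\item[(a)] If $\E_v\|\uu_v\|^2\le1/\eta$, then $\|\uu_v\|_\infty\le\eta$ for all but an $\eta$ fraction of the vertices.
\item[(b)] If every block sums to one, then all but an $\eta$ fraction of the blocks have at least $1/\eta$ entries of magnitude at least $R^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\zeta=\eta^{10}/1024$. If (a) fails, then at least an $\eta/2$ fraction of the vertices have $\|\uu_v\|_\infty>\eta$ and $\|\uu_v\|^2\le2/\eta^2$. They induce at least an $\eta^2/8$ fraction of the edges. Each has at most $32t^2/\eta^4$ entries of magnitude at least $\eta/(4t)$. For small $\gamma$, both maps are injective on those entries for at least half of the induced edges.

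On such an edge, an entry of magnitude above $\eta$ at one end gives a fiber sum of magnitude at least $3\eta/4$. The other end then has an entry of magnitude at least $\eta/2$ with the same image. Label each of these vertices at random among its at most $8/\eta^4$ entries of magnitude at least $\eta/2$. This satisfies at least a $\zeta$ fraction of the edges in expectation, a contradiction.

For (b), the common projection on an edge sums to one and has at most $R$ nonzero entries. One of them is at least $1/R$, so both ends have an entry of at least $R^{-2}$ with that image. If (b) failed, random labels among such entries would satisfy an $\eta^4/2>\zeta$ fraction of the edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(ii)]
By continuity, we can choose rationals $p\in(0,1)$ and $q$ as follows. If $\epsilon=0$ then $q=1/2$, and otherwise $(1-\epsilon)/2<q\le1/2$. With $x=\sqrt{p/(1-p)}$ and $\theta=q(1+x^2)$,
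\[
\theta\le1,\qquad x^2\le7\rho/5,\qquad 1-2\theta\,\Phi(-x/\sqrt\rho)>\tau.
\]
Define a test on $\mathcal U$ with $Q(\uu)=\E_v\|\uu_v\|^2$. With probability $1-\theta$, let $h\equiv1$. Otherwise draw a uniform vertex $v$ and independent $\xi_j\sim\mathrm{Bernoulli}(p)$, and let
\[
h(\uu)=p+\sum_{j=1}^Ru_{vj}(\xi_j-p).
\]
In a YES instance, $h(\uu^*)$ is $0$ with probability $q$ and $1$ otherwise.

Consider a NO instance. Let $r=\rho+\delta$, $\omega<p$, $x'=(p-\omega)/\sqrt{p(1-p)}$ and $\psi(t)=\Phi(-x'/\sqrt t)$, with $\psi(0)=0$. If $\|\uu_v\|_\infty\le\eta$, then
\[
\PP(h(\uu)\le\omega\mid v)\le\psi(\|\uu_v\|^2)+O(\sqrt\eta).
\]
This follows from the Berry--Esseen theorem when $\|\uu_v\|\ge\sqrt\eta$, and from Chebyshev's inequality otherwise.

We claim that $\psi$ lies below its tangent at $r$. The function is convex on $[0,x'^2/3]$ and concave afterwards, and $r>x'^2/3$. It therefore suffices to check that the tangent is nonnegative at $0$. Its value there is $\Phi(-y)-y\Phi'(y)/2$, where $y=x'/\sqrt r\le\sqrt{7/5}$. This expression decreases on $[0,\sqrt3]$, and at $\sqrt{7/5}$ it equals $0.1183\ldots-0.1172\ldots>0$.

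Thus $Q(\uu)\le r$ implies $\E_v\psi(\|\uu_v\|^2)\le\psi(r)$. Proposition~\ref{prop:lc}(a) now gives $\nu(r)\ge1-\theta\psi(r)-O(\sqrt\eta)$. Take $\delta$, $\omega$ and then $\eta$ small, and apply Proposition~\ref{prop:embed}, using its last statement if $\epsilon=0$. YES instances have $\OPT(\epsilon)\le L^*$. In NO instances, every model with loss at most $\rho L^*$ has disparity above $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(iii)]
Parametrize the affine subspace of $\mathcal U$ in which every block sums to one; if it is empty, the instance is NO. Let $Q$ be a multiple of the squared norm of the parameter, small enough that $Q\le1$ at all $0/1$ points. With probability $1-\theta$, let $h\equiv1$. Otherwise let $h(\uu)=\bm\xi^\top\uu_v$ for a uniform $v$, where the $\xi_j$ are independent, equal to $\pm1$ with probability $p/2$ each, and equal to $0$ otherwise. For $\theta\le1/2$, a YES instance has a $\theta(1-p)$-witness with a known law.

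Take $\omega=1/(6R^2)$. A sum with random signs of $T$ numbers of magnitude at least $R^{-2}$ falls in a given interval of length $2\omega$ with probability at most $T^{-1/2}$ \citep{erdos}. In a NO instance, condition on the support of $\bm\xi$ and apply Proposition~\ref{prop:lc}(b). This gives $\PP(|\bm\xi^\top\uu_v|\le\omega)\to0$ as $\eta\to0$, uniformly in $\uu$. Since $\bm\xi$ is symmetric, $\nu(\infty)\ge1-\theta/2-o(1)$.

The bound in Proposition~\ref{prop:embed}(c) is thus arbitrarily close to $1-\theta$. If $\epsilon>0$, take $\theta$ slightly above $(1-\epsilon)/2$ and $p,\delta$ small. If $\epsilon=0$, take $\theta=1/2$ and use the last statement of that proposition, at an additional cost of $2p$.
\end{proof}

\subsection{The entire frontier}\label{sec:eth}

In the label cover test, a solution can spread its variance unevenly over the vertices. This is the reason for the restriction $x^2\le7\rho/5$. We now build a test in which every solution has a normal law with a single scale. We use two known results.

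\paragraph{Product vectors.} For fixed $\eta>0$, a 3SAT formula with $s$ clauses can be mapped in time $2^{\tilde O(\sqrt s)}$ to a symmetric matrix $0\preceq P\preceq\mathrm{Id}$ on $\R^d\otimes\R^d$ with the following properties. If the formula is satisfiable, some unit vector $\bm v$ has $\langle\bm v^{\otimes2},P\bm v^{\otimes2}\rangle\ge1-\eta$. Otherwise $\langle\bm v\otimes\bm v',P(\bm v\otimes\bm v')\rangle\le\eta$ for all unit $\bm v,\bm v'$. This is due to \citet{hm}, building on \citet{aaronson}; Appendix~\ref{app:real} converts their complex statement to this form.

\paragraph{Hermite polynomials.} For a symmetric tensor $A$ of order $k$, let $\mathsf H_k(A)$ be the associated degree-$k$ Hermite polynomial of a standard normal vector, normalized to have variance $\|A\|^2$. Fix $K$, and consider sequences of symmetric tensors $A_2,\dots,A_K$ of bounded norm. Suppose every matrix unfolding of $A_k$ into $j$ and $k-j$ indices, $0<j<k$, has operator norm tending to zero. Then the L\'evy distance from $\sum_k\mathsf H_k(A_k)$ to the centered normal law of the same variance tends to zero \citep{np,pt}. Their hypothesis on contractions follows from $\|AA^\top\|_F\le\|A\|_{\mathrm{op}}\|A\|_F$.

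\medskip
The majorant $G_\rho$ mixes two values of $p$. The next proposition lets us force both to use the same variance budget.

\begin{proposition}\label{prop:spec}
For dyadic rationals $p_1,p_2\in(0,1)$, there are $\{0,1\}$-valued functions $\phi_1,\phi_2$ of a standard normal vector in some $\R^D$, and weights $\lambda_k\geq0$ summing to one, such that
\[
\phi_a=p_a+\sum_{k\ge2}\mathsf H_k(C_{a,k}),\qquad\|C_{a,k}\|^2=p_a(1-p_a)\lambda_k,\qquad a=1,2.
\]
\end{proposition}

\begin{proof}
Let $D=2^\ell$ be a common denominator with $\ell\ge2$. Index the normal coordinates $Z_b$ by $b\in\mathbb F_2^\ell$. The sum $Y=\sum_b\mathbf 1(Z_b<0)\,b$ is uniform on $\mathbb F_2^\ell$. Let $\phi_a$ indicate that $Y$ lies in a fixed set of density $p_a$.

Each nontrivial character of $Y$ is a product of exactly $D/2\ge2$ of the signs of the $Z_b$. These characters therefore have the same Hermite weight $\lambda_k$ in each degree $k$, and $\lambda_0=\lambda_1=0$. Distinct characters are odd in different sets of coordinates, so their degree-$k$ parts are orthogonal. The claim follows by expanding $\phi_a$ in characters and applying Parseval's identity.
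\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(i)]
Every value of $G_\rho$ is a mixture of two values of $g_\rho$. Since $\epsilon>0$, continuity gives dyadic $p_1,p_2\in(0,1)$ and a random index $a\in\{1,2\}$ with
\[
1/2<\E p_a<(1+\epsilon)/2,\qquad 2\,\E g_\rho(p_a)-1>\tau.
\]
Apply Proposition~\ref{prop:spec}. The variable $\uu$ consists of symmetric tensors $T_k\in(\R^d)^{\otimes k}$, one for each $k\le K$ with $\lambda_k>0$. Draw $a$ and a standard normal matrix $Z\in\R^{D\times d}$. With $P$ acting on the first two indices of a tensor, set
\[
h(\uu)=p_a+\sum_k\mathsf H_k(C_{a,k}\otimes T_k)(Z),\qquad
Q(\uu)=\sum_k\lambda_k\,\frac{\|T_k\|^2+\eta^{-1/2}\|T_k-PT_k\|^2}{1+2\sqrt\eta}.
\]
Here $C_{a,k}\otimes T_k$ is a symmetric tensor of order $k$ over $\R^D\otimes\R^d$. We choose $\delta$ and $\omega$ small, then $K$ large, and then $\eta$ small.

\noindent$\bullet$ \textbf{Satisfiable formulas.} Take $T_k=\bm v^{\otimes k}$. Then $\|T_k-PT_k\|^2\le\eta$, so $Q<1$. Also, $h(\uu)$ is the degree-$K$ Hermite truncation of $\phi_a(Z\bm v)$. It converges in $L^2$ to this $0/1$ variable at a rate independent of $d$. For large $K$ we obtain a $q$-witness with $1-2q+\delta<\epsilon$, even with tolerance $\omega/4$ in place of $\omega/2$.

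\noindent$\bullet$ \textbf{Unsatisfiable formulas.} Let $Q(\uu)\le r=\rho+2\delta$. Let $A,A'$ be unit tensors of orders $j$ and $k-j$, with $0<j<k$. As $T_k$ is symmetric, we may order the indices so that $P$ acts on one index of each. By singular value decompositions of $A$ and $A'$, the value $\langle A\otimes A',P(A\otimes A')\rangle$ is a convex combination of values of $P$ at unit product vectors. It is therefore at most $\eta$, and
\[
|\langle T_k,A\otimes A'\rangle|\le\|T_k-PT_k\|+\sqrt\eta\,\|T_k\|=O(\eta^{1/4}).
\]
The unfoldings of $C_{a,k}\otimes T_k$ are Kronecker products, so they also have operator norm $O(\eta^{1/4})$.

Given $a$, the variable $h(\uu)$ is thus asymptotically normal as $\eta\to0$, uniformly in $d$ and $\uu$. Its mean is $p_a$, and its variance is $p_a(1-p_a)\sum_k\lambda_k\|T_k\|^2\le(1+o(1))\,rp_a(1-p_a)$. For $2\omega<\min_ap_a$, it follows that
\[
\PP(h(\uu)>2\omega)\ge\E\,\Phi\left(\frac{p_a-2\omega}{\sqrt{rp_a(1-p_a)}}\right)-o(1)>\frac{1+\tau+\delta}{2}.
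\]

\noindent$\bullet$ \textbf{Discretization.} The variable $\uu$ has dimension at most $Kd^K$, and the events $h(\uu)>2\omega$ are halfspaces in the coefficients of $h$. By the Vapnik--Chervonenkis theorem, $O(Kd^K)$ samples of $h$ preserve all their probabilities, and those of the witness, to any fixed accuracy with probability $0.99$. Round $Q$ and the sampled functions to rationals. The slack above yields a test that has a $q$-witness with $1-2q+\delta\le\epsilon$ in the first case, and has $2\nu(\rho+\delta)-1-\delta>\tau$ in the second.

Proposition~\ref{prop:embed} produces a dataset of size $2^{\tilde O(\sqrt s)}$. A $(\rho,\tau)$-approximation would then decide 3SAT in randomized time $2^{\tilde O(\sqrt s)}$, contradicting rETH.
\end{proof}

\section{Thresholds and extensions}\label{sec:disc}

\subsection{The two thresholds}

\begin{proof}[Proof of Corollary~\ref{cor}]
Write $x=\sqrt{p/(1-p)}$, so that $1-p=1/(1+x^2)$.

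For (a), let $c_\rho$ be the minimum of $(1+x^2)\Phi(-x/\sqrt\rho)$ over $0\le x\le\sqrt{\rho\log\rho}$. For large $\rho$, this function exceeds $1/2$ on each of $[1,3]$, $[3,\sqrt\rho]$ and $[\sqrt\rho,\sqrt{\rho\log\rho}]$, as is seen by bounding its two factors at the endpoints. On $[0,1]$ it equals $(1+x^2)(1/2-x/\sqrt{2\pi\rho})+O(\rho^{-3/2})$. The minimizer therefore lies in $[0,1]$, and
\[
c_\rho=\frac12-\frac{1+o(1)}{4\pi\rho}.
\]
For every $p\in[0,1]$ we have $g_\rho(p)\le1-c_\rho(1-p)+1/(\rho\log\rho)$, because the right side exceeds one when $x^2>\rho\log\rho$. This bound is affine in $p$, so it also holds for $G_\rho$. Hence
\[
\kappa_0(\epsilon,\rho)\ge1-(1-\epsilon)c_\rho,\qquad
\kappa(\epsilon,\rho)\le1-(1-\epsilon)c_\rho+\frac{2}{\rho\log\rho}.
\]
Both right sides equal $\frac{1+\epsilon}{2}+(1+o(1))\frac{1-\epsilon}{4\pi\rho}$. Theorems~\ref{thm:alg} and~\ref{thm:hard}(ii) give (a).

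For (b), we have $g_1'(p)=\Phi'(x)(1+x^2)^2/(2x)$. Its logarithmic derivative in $x$ is $-(1-x^2)^2/(x+x^3)$. So $g_1$ is strictly concave, $G_1=g_1$, and $\kappa(\epsilon,1)$ is the stated threshold. For $\rho>1$ we have $g_\rho<g_1$ on $(0,1)$, and strict concavity gives $\kappa(\epsilon,\rho)<\kappa(\epsilon,1)$. Theorem~\ref{thm:alg} thus covers every $\tau\ge\kappa(\epsilon,1)$.

Conversely, for $\epsilon\le1/6$ the value $x^2=(1+\epsilon)/(1-\epsilon)\le7/5$ is admissible in the definition of $\kappa_0$. It gives $\kappa_0(\epsilon,\rho)\ge2\Phi(x/\sqrt\rho)-1$, which tends to $\kappa(\epsilon,1)$ as $\rho\downarrow1$.
\end{proof}

\subsection{Extensions}

Proposition~\ref{prop:round} accepts any fixed number of families. The guarantee of Theorem~\ref{thm:alg} therefore holds simultaneously for any fixed number of pairs of subpopulations, which may overlap. This covers several protected classes, and equalized odds when the response takes a fixed number of values. The proof uses only that the objective is a convex quadratic, so ridge penalties and observation weights are also allowed.

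\section{Conclusion}

After scaling and branching, Gaussian rounding of the semidefinite single-observation relaxation attains the best worst-case trade-off available to any polynomial-time method for fair least squares, assuming rETH and $\epsilon>0$. A fairness floor is therefore unavoidable for efficient methods that return one linear model. At $\epsilon=0$ we determine both thresholds and the asymptotic ratio, but for intermediate $\rho$ we only place the frontier between $\kappa_0$ and $\kappa$.

The exponent in the running time grows quickly as $\delta$ decreases, so the algorithm is not proposed as a practical solver. The hard datasets contain high-leverage observations and predictions on many scales. Our bounds imply that any guarantee of disparity below $1/2$ for a nontrivial linear model must rest on assumptions about the data.

\appendix
\section{Appendix}

\subsection{Implementation details}\label{app:prec}

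The subspace $S_0$ and the anchors are computed exactly by rational linear algebra. Every perturbation of an anchor is expressed in a rational basis of $S_0^\perp$, so the signs of the $f_i$ with $i\notin I$ are preserved exactly, including ties. All other steps need only polynomially many bits of accuracy.

In Proposition~\ref{prop:scale}, the gradient is bounded, so the $\theta_i$ stay polynomially bounded. The proof gives the constants $2$, $1/2$ and $3/2$ where the statement has $3$, $1/4$ and $2$. Rational approximations of $s_i$, $\Gamma$ and $S$ therefore satisfy the statement.

In \eqref{eq:sdp}, enlarge the targets, the trace bound and the upper bounds on $z_i$ by an arbitrarily small constant, and truncate $z_i$ at one afterwards. Slightly increase $U$ by a multiple of the identity, and the free $z_i$ by a constant, at the point of Proposition~\ref{prop:valid}. This shows that every node on its path contains a ball of radius $2^{-\mathrm{poly}}$, since \eqref{eq:branch} has slack $\eta/4$ there. The ellipsoid method then returns a feasible, nearly optimal point. By strong convexity, its $(\bar\uu,U)$ is close to the exact minimizer, so the depth remains $O(\eta^{-2})$. Other nodes are discarded if the method fails. The enlargements are absorbed into $\delta$ by uniform continuity of $G_\rho$.

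Finally, each $f_i(\uu)$ with $i\in I$ has variance at least $\beta/4$. Sampling to polynomial precision thus changes a sign with negligible probability.

\subsection{Real product vectors}\label{app:real}

\citet[\S\S3--4]{hm} give a quantum verifier for 3SAT that receives two unentangled proofs $\psi_1,\psi_2$ of $\tilde O(\sqrt s)$ qubits. It has completeness one and soundness any fixed $\eta$, and its acceptance matrix can be computed in time $2^{\tilde O(\sqrt s)}$.

Let $\psi=\psi_1\otimes\psi_2$ and $\bm e=(1,-\mathrm i)/\sqrt2$. Ask each prover for $r$ copies of the real unit vector
\[
(\operatorname{Re}\psi,\operatorname{Im}\psi)=(\bm e\otimes\psi+\bar{\bm e}\otimes\bar\psi)/\sqrt2.
\]
The new verifier measures the first factor of each copy in the basis $\bm e,\bar{\bm e}$. It rejects unless each prover has a copy with outcome $\bm e$. Otherwise it takes the register of $\psi_1$ from such a copy of the first prover and the register of $\psi_2$ from such a copy of the second, and runs the original verifier.

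The honest proofs are now real and identical, and they are accepted with probability at least $1-2^{1-r}$. Local measurements keep the provers unentangled, so the soundness is still $\eta$. Choose $r$ with $2^{1-r}\le\eta$, and let $P$ be the real part of the new acceptance matrix.

\end{document}
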